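# Reweighting the Data Can Change What a Network Learns Unless Its Width Is Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust optimization, curricula and data-ordering attacks all change how much each training sample counts at each step. For a fixed schedule of weights converging to positive limits, a sufficiently wide network is known to learn almost the same function as empirical risk minimization (ERM). In this paper, we determine the width needed for this to hold for all schedules at once. In the worst case it is $e^{\Theta(N)}$, where $N$ is the number of samples. Our main result is the lower bound. For two-layer networks of width $n$ with a smoothed ReLU activation, we construct $O(\log n)$ samples whose neural tangent kernel has bounded condition number. On these samples, polynomially many reweighted steps change the final test prediction by a constant. With a small learning rate, reordering the samples suffices. Conversely, a width exponential in the number of separately weighted groups makes every schedule that keeps using all groups agree with ERM.

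## 1. Introduction

Many training methods act only through the weights of the samples. Examples include importance weighting, group distributionally robust optimization (Sagawa et al., 2020), curricula and client selection. An attacker who controls the order of the data has the same kind of access (Shumailov et al., 2021).

Overparameterization appears to make this access useless. Zhai et al. (2023) proved that, under the squared loss, a wide network trained with time-varying weights ends up close to ERM. They assume that the weights converge to positive limits, and they do not bound the required width uniformly over schedules. For ordinary gradient descent (GD) and stochastic gradient descent (SGD), polynomial width suffices for the neural tangent kernel (NTK) regime (Du et al., 2019; Allen-Zhu et al., 2019). This leaves a question open: **how wide must a network be before no reweighting of the data can change what it learns?**

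We start from the idea of Jian and Liu (2025) that width suppresses heterogeneity across federated clients. Each client acts through its own block of the NTK, and the nonlinear error is $O(n^{-1/2})$ as long as the accumulated parameter movement stays bounded. We carry this idea over to heterogeneity across time, treating each sample as a client whose weight is chosen by an adversary. The accumulated movement can now be exponential in the number of clients, and it can be converted into a change of the learned features. Our contributions are:

- **No polynomial width suffices.** For every large even $n\le e^{cN}$, there is a well-conditioned dataset of size $N$ on which reweighting shifts a test prediction by a constant, in either direction (Theorem 1). The weights are eventually uniform and the training error tends to zero.
- **Order alone suffices.** Single-sample SGD with a small learning rate and a chosen data order produces the same effect (Corollary 1).
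- **The exponential order is sharp.** For well-conditioned data in $M$ groups, width $e^{O(M)}\,\mathrm{poly}(N)$ suffices for all schedules. The weights need not converge, and any numbers of local steps are allowed (Theorem 2).

## 2. Related Work

**Reweighting and data order.** Byrd and Lipton (2019) observed that the effect of importance weights fades during training. Order effects over short horizons are governed by commutators of gradient fields (Beneventano, 2023; Sweeney, 2026). We use this standard mechanism from control theory. The difficulty is to sustain it, since every update spends training error and a wide network has very little to spend per neuron.

**Projections in arbitrary order.** Güntürk and Thao (2019) proved that unrestricted products of relaxed projections onto finitely many innately regular subspaces have bounded path length. Meshulam (1996) and Bauschke and Tung (2026) proved boundedness for affine subspaces. Our upper bound adapts a potential used for the polyhedral stop operator (Desch and Turi, 1999; Krejčí, 1999). Our lower bound borrows two further ideas. One is the amplification behind chaotic relaxation (Chazan and Miranker, 1969). The other is repeated folding, as used by Ben-Tal and Nemirovski (2001) and Telgarsky (2016), which is related to the long pivoting paths of Murty (1978).

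The closest works are Zhai et al. (2023) and Jian and Liu (2025). The first treats convergent positive weights. The second treats full participation with a small product of learning rate and local steps. To our knowledge, no earlier work shows that reweighting can force a superpolynomial width on well-conditioned data.

## 3. Notations and Problem Formulation

A training set of $N$ samples, with $\|x\|_2\le1$ and scalar labels, is split into $M$ groups. Unless stated otherwise, every sample is its own group. For a model $f(x,\theta)$, let $g_i(\theta)$ be the vector of errors $f(x,\theta)-y$ on group $i$, and let $\Phi_i=\frac12\|g_i\|^2$.

A *schedule* is a sequence of probability vectors $q^t\in\mathbb R^M$. It is *fair* if $\sum_tq_i^t=\infty$ for every $i$. Reweighted GD is

$$\theta^{t+1}=\theta^t-\eta\sum_{i=1}^Mq_i^t\nabla\Phi_i(\theta^t).\tag{1}$$

ERM is the schedule $q_i^t=1/M$. Single-sample SGD takes each $q^t$ to be a coordinate vector.

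The columns of $J_i$ are the gradients $\nabla_\theta f(x,\theta^0)$ over group $i$. We write $J$ and $g$ for the concatenations over all groups. The NTK (Jacot et al., 2018) and the kernel predictor are

$$\Theta^0=J^TJ,\qquad f^{\rm ker}(x)=f(x,\theta^0)-\nabla_\theta f(x,\theta^0)^TJ(\Theta^0)^{-1}g(\theta^0).\tag{2}$$

Unmarked norms are Euclidean or operator norms.

## 4. Lower Bound Analysis

In this section, we show that reweighting can move a network out of the NTK regime at every subexponential width.

**Assumption 1.** The network is $f(x,\theta)=n^{-1/2}\sum_{j=1}^na_j\sigma(w_j\cdot x)$, with $n$ even and $\theta=(w_j)_j$. Neurons come in *twins* with the same initial weight and opposite fixed signs $a_j=\pm1$. The $n/2$ initial weights are independent and uniform on $[-1,1]^d$.

**Assumption 2.** The activation $\sigma$ is smooth and nondecreasing, and its derivatives are bounded. It satisfies $\sigma(z)=z$ for $z\le\frac12$ and $\sigma''\ne0$ on $(\frac12,1]$.

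Twins are the usual way to make the initial output zero (Chizat et al., 2019). For an example of Assumption 2, let $\psi$ be ReLU convolved with an even mollifier that is positive exactly on $(-\frac12,\frac12)$, and put $\sigma(z)=1-\psi(1-z)$. After changing the signs of $w_j$ and $a_j$, this is a smoothed ReLU network with fixed bias one.

**Theorem 1.** *Under Assumptions 1 and 2, there are $c,C>0$, depending only on $\sigma$, with the following property. Let $n\ge C$ and $N\ge C\log n$. There are $N$ samples in dimension $d\le CN$, with $\|x_i\|\le1$ and $|y_i|\le1$, and a test input $\|x\|\le1$, such that with probability at least $1-Ce^{-cn}$ over the initialization:*

1. *$cI\preceq\Theta^0\preceq CI$.*
2. *For every $0<\eta\le c$ and either sign, there is a schedule with $q_i^t=1/N$ for all $t\ge n^C/\eta$ such that (1) and ERM both converge to zero training error, and*

$$\pm\big(f(x,\theta^\infty)-f(x,\theta^\infty_{\rm ERM})\big)\ge c.$$

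Appendix B contains the proof.

**Proof Sketch.**

[**Step 1**] Weights act as controls. A sample can be pushed at any speed in the direction that reduces its own error. If its error is zero, an arbitrarily small offset lets it be pushed either way.

[**Step 2**] Three samples reach the nonlinear part of $\sigma$. Moving them around a hexagon of size $h$ displaces the neurons by order $h^2$. The hexagon is chosen so that the moving sample always has zero error. We need order $h^{-2}$ turns.

[**Step 3**] A chain of $2k$ samples, the *gear*, turns $2^k$ tiny oscillations of one *driver* sample into one side of the hexagon. All moving gear samples have zero error too.

[**Step 4**] A *cascade* of $O(\log n)$ samples splits an initial error into polynomially many small errors. These power the drivers.

[**Step 5**] The deviations from this plan total only $O(h)$, and *reservoir* samples cancel them. Uniform training then fits a *probe* sample using the altered features.

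**Corollary 1.** *If $\eta\le\eta_0(\sigma,n,N)$, then zero training error and a prediction gap of $c/2$ in Theorem 1 are also attained by single-sample SGD, in an order that is eventually cyclic.*

Appendix D contains the proof.

**Remark 1 (Convergent weights do not help).** The schedule in Theorem 1 satisfies the condition on the weights in Zhai et al. (2023). That condition therefore cannot give a subexponential width for this class of networks.

**Remark 2 (Loss of lazy training).** The proof gives $\|\theta^\infty-\theta^0\|\ge c\sqrt n$, while ERM on the same data moves by $O(1)$. Thus the weights of the samples alone can cause feature learning.

## 5. Generalization under Arbitrary Schedules

In this section, we prove the matching upper bound for general smooth models. We allow federated updates

$$\theta^{t+1}=\sum_{i=1}^Mq_i^t\theta_i^t,\tag{3}$$

where $\theta_i^t$ results from any number $\tau_i^t\ge1$ of GD steps on $\Phi_i$, started at $\theta^t$ with learning rate $\eta$. Taking $\tau_i^t=1$ gives (1).

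**Theorem 2.** *Let $\lambda I\preceq\Theta^0\preceq\Lambda I$ with $\lambda>0$, and put*

$$\kappa=\Lambda/\lambda,\qquad\Gamma=(3\kappa)^{3M/2},\qquad R=6\Gamma\|g(\theta^0)\|/\sqrt\lambda.$$

*Suppose that, at the training inputs and at a test input $x$, $\nabla_\theta f$ is $\beta$-Lipschitz on the ball $\|\theta-\theta^0\|\le R$. Suppose also that $20\kappa^{3/2}\Gamma\beta R\sqrt{N/\lambda}\le1$ and $0<\eta\le1/(2\Lambda)$. Then every trajectory of (3) has length at most $R$. For every fair schedule, its limit has zero training error and*

$$|f(x,\theta^\infty)-f^{\rm ker}(x)|\le\beta R^2\Big(1+6\kappa^{3/2}\sqrt{N/\lambda}\,\|\nabla_\theta f(x,\theta^0)\|\Big).$$

Appendix C contains the proof, which does not use Theorem 1.

**Remark 3 (The sharp width).** For the networks of Section 4, $\beta=\|\sigma''\|_\infty/\sqrt n$. With bounded labels and constant $\lambda,\Lambda$, width $e^{O(M)}N^3/\varepsilon^2$ puts all fair schedules within $\varepsilon$ of ERM. Together with Theorem 1, the worst-case width for per-sample weights and a small constant $\varepsilon$ is $e^{\Theta(N)}$.

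**Remark 4 (Few groups and deep networks).** With a fixed number of groups, polynomial width suffices. Theorem 2 also applies to smooth deep networks with a linear output layer, for which $\beta=\tilde O(n^{-1/2})$ on balls of fixed radius (Liu et al., 2020).

## 6. Conclusion and Future Directions

We showed that width removes the influence of sample weights and sample order, but that in the worst case the required width is exponential. The lower bound is asymptotic and has very large constants. It uses constructed data, a fixed output layer, an activation with an affine piece, and a schedule that knows the initialization. We have not proved it for analytic activations, trained output layers or random data. These cases remain open.

## Impact Statement

This work is theoretical. It shows a limit of width as a defense against data-ordering attacks and does not give a practical attack.

## References

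- Allen-Zhu, Z., Li, Y., and Song, Z. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- Bauschke, H. H. and Tung, T. T. Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces. arXiv:2602.00544, 2026.
- Ben-Tal, A. and Nemirovski, A. On polyhedral approximations of the second-order cone. Math. Oper. Res., 2001.
- Beneventano, P. On the trajectories of SGD without replacement. Preprint, 2023.
- Byrd, J. and Lipton, Z. C. What is the effect of importance weighting in deep learning? ICML, 2019.
- Chazan, D. and Miranker, W. Chaotic relaxation. Linear Algebra Appl., 1969.
- Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. NeurIPS, 2019.
- Desch, W. and Turi, J. The stop operator related to a convex polyhedron. J. Differential Equations, 1999.
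- Du, S. S., Zhai, X., Póczos, B., and Singh, A. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
- Güntürk, C. S. and Thao, N. T. Unrestricted iterations of relaxed projections in Hilbert space. arXiv:1901.07516, 2019.
- Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
- Jian, L. and Liu, D. Widening the network mitigates the impact of data heterogeneity on FedAvg. ICML, 2025.
- Krejčí, P. Evolution variational inequalities and multidimensional hysteresis operators. In *Nonlinear Differential Equations*, 1999.
- Liu, C., Zhu, L., and Belkin, M. On the linearity of large non-linear models. NeurIPS, 2020.
- Meshulam, R. On products of projections. Discrete Math., 1996.
- Murty, K. G. Computational complexity of complementary pivot methods. Math. Programming Study, 1978.
- Sagawa, S., Koh, P. W., Hashimoto, T. B., and Liang, P. Distributionally robust neural networks for group shifts. ICLR, 2020.
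- Shumailov, I. et al. Manipulating SGD with data ordering attacks. NeurIPS, 2021.
- Sweeney, J. The geometry of sequential learning: Lie-bracket prediction of transfer order. arXiv:2606.24993, 2026.
- Telgarsky, M. Benefits of depth in neural networks. COLT, 2016.
- Zhai, R., Chen Dan, Kolter, Z., and Ravikumar, P. Understanding why generalized reweighting does not improve over ERM. ICLR, 2023.

## A. Essential Lemmas

Consider *controls* $\alpha$ and *residuals* $r$ that vary together along a line segment. The segment is *admissible* if $r_i\Delta\alpha_i\le0$ all along it, for every $i$.

Fix $m=2^{24}$. Let $H$ be the symmetric orthogonal Sylvester–Hadamard matrix of order $m$, whose entries are $\pm2^{-12}$.

**Lemma 1 (Cascade).** *Let $L\ge3$ and $\alpha,r\in(\mathbb R^m)^L$ with $\Delta r=G\Delta\alpha$. Here $G$ is block tridiagonal, with $G_{11}=2I$, $G_{ll}=\frac52I$ for $l\ge2$, and off-diagonal blocks $-H$. Start from $\alpha=0$, $r_L=h\mathbf 1$ and $r_l=0$ for $l<L$. Put $\rho=h2^{-14(L-1)}$.*

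*Let at most $m^{L-3}$ numbers $\delta$ with $|\delta|\le\rho/4$ be revealed one at a time. There is a path of $O(m^L)$ admissible segments that contains, for each $\delta$ in turn, a segment on which only $\alpha_{1,1}$ moves, by $\delta$, and $|r_{1,1}|\ge\rho/2$. Along the path, $\|\alpha\|=O(h)$.*

*Proof.* Suppose only levels $\le l$ move, and the residuals below level $l$ have zero net change. Then

$$\Delta r_l=2\Delta\alpha_l.\tag{4}$$

This is clear for $l=1$. Inductively, $0=2\Delta\alpha_{l-1}-H\Delta\alpha_l$, so $\Delta r_l=(\frac52-\frac12)\Delta\alpha_l$.

We define a procedure $\mathrm{Run}(l)$. It starts when all entries of $r_l$ are $\pm h2^{-14(L-l)}$ and the lower residuals vanish.

- If $l\ge2$, then for $i=1,\dots,m$, it moves $\alpha_{l,i}$ by $-r_{l,i}/4$ and calls $\mathrm{Run}(l-1)$.
- It ends by moving levels $\le l$ along the segment that brings their residuals to zero.

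The move of $\alpha_{l,i}$ multiplies $r_{l,i}$ by $\frac38$, so it is admissible. It also creates the starting state of $\mathrm{Run}(l-1)$. By (4), the move and the call together leave the other entries of $r_l$ unchanged. On the last segment the lower residuals stay zero and $\Delta\alpha_l=-r_l/2$, so it is admissible too.

$\mathrm{Run}(L)$ contains $m^{L-3}$ calls of $\mathrm{Run}(3)$. In each, consider the pass $i=2$. Its $m$ calls of $\mathrm{Run}(1)$ start with $r_{1,1}=\pm\rho$. Up to a common factor, the signs are those of $H_{1i'}H_{i'2}$ for $i'=1,\dots,m$. These products sum to zero, so both signs occur.

At one call where the sign is opposite to that of the next $\delta$, first move $\alpha_{1,1}$ by $\delta$ and then finish $\mathrm{Run}(1)$. The inserted move changes $r_{1,1}$ by at most $\rho/2$, and the endpoint of the call is unchanged.

Finally, $\frac12I\preceq G\preceq\frac92I$, and $r^TG^{-1}r$ does not increase on admissible segments. Hence $\|r\|$ and $\|\alpha\|$ are $O(h)$. ∎

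Put $\varrho=2^{1/4}$ and $\gamma=(\varrho+\varrho^{-1}-2)^{1/2}$.

**Lemma 2 (Gear).** *Given $A_k,A_{k+1}$, define $A_{l-1}=(2+\gamma^2)A_l-A_{l+1}$ for $1\le l\le k$. For $T\in[-1,1]$, define $T_k=T$ and $T_{l-1}=|T_l|-2^{l-1-k}$. Set*

$$\alpha_0=A_0T_0,\qquad\alpha_l^+=A_l\max(T_l,0),\qquad\alpha_l^-=A_l\min(T_l,0).$$

*Let $Y_l=A_lT_l-\alpha_{l+1}^++\alpha_{l+1}^-$ for $0\le l<k$, and $Y_k=(A_k-A_{k+1})T$. Up to constants independent of $T$, the quantities $Y_l\mp Y_{l-1}+\gamma^2\alpha_l^\pm$ equal*

$$r_l^+=(A_{l-1}-A_{l+1})\min(T_l,0),\qquad r_l^-=(A_{l-1}-A_{l+1})\max(T_l,0).\tag{5}$$

*In particular, $\alpha_l^\pm$ moves only while $r_l^\pm=0$. All these functions are affine on each of the $2^k$ equal subintervals of $[-1,1]$. Moreover, $|T_l|\le2^{l-k}$, and $A_l$ is linear in $(A_k,A_{k+1})$ with coefficients $O(\varrho^{k-l})$.*

*Proof.* Since $\alpha_{l+1}^+-\alpha_{l+1}^-=A_{l+1}(T_l+2^{l-k})$, we have $Y_l=(A_l-A_{l+1})T_l+\text{const}$. Up to a constant, the quantity in question is therefore

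$$(A_l-A_{l+1})T_l\mp(A_{l-1}-A_l)|T_l|+\gamma^2\alpha_l^\pm.$$

When $\pm T_l\ge0$, it vanishes by the recurrence. Otherwise it equals $(A_{l-1}-A_{l+1})T_l$.

Downward induction gives $|T_l|\le2^{l-k}$ and shows that the zeros of $T_l$ are multiples of $2^{l-k}$. The recurrence has characteristic roots $\varrho^{\pm1}$. ∎

Write $[U,V]=DV\,U-DU\,V$ for the Lie bracket.

**Lemma 3 (Hexagon).** *Let $U_1,U_2,U_3$ be bounded vector fields with two bounded derivatives. Follow*

$$U_2,\ -U_1,\ U_3,\ -U_2,\ U_1,\ -U_3,$$

*each for time $\delta\in[-1,1]$, by Euler steps of size at most $\delta^2$. Allow extra translations of total size $O(|\delta|^3)$. Then $w$ moves to $w+\delta^2Z(w)+O(|\delta|^3)$, where*

$$Z=[U_1,U_2]+[U_2,U_3]+[U_3,U_1].$$

*Traversing the loop backwards replaces $Z$ by $-Z$.*

*Proof.* Discretization and translations contribute $O(|\delta|^3)$. The six fields $V_1,\dots,V_6$ sum to zero. Taylor expansion therefore gives displacement $\frac{\delta^2}2\sum_{i<i'}[V_i,V_{i'}]+O(|\delta|^3)$. Each bracket in $Z$ occurs three times with sign $+$ and once with sign $-$. Reversal changes the sign of the sum. ∎

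**Lemma 4 (Length of linear trajectories).** *With $\kappa,\Gamma,\eta$ as in Theorem 2, let $B_i^t=I-(I-\eta J_iJ_i^T)^{\tau_i^t}$. Suppose*

$$e^{t+1}=e^t-\sum_iq_i^tB_i^te^t+\zeta^t,$$

*and put $\ell_t=\sum_iq_i^t\|B_i^te^t\|$. Then*

$$\sum_{t\le T}\ell_t\le\Gamma\Big(\|e^0\|+\sum_{t<T}\|\zeta^t\|\Big).$$

*Proof.* For a set $S$ of groups, let $\Pi_S$ project onto the span of their columns in $J$. The spectral bounds on $\Theta^0$ give

$$\|\Pi_{S\cup\{i\}}z\|^2\le\kappa\big(\|\Pi_Sz\|^2+\|\Pi_iz\|^2\big).\tag{6}$$

With $D=27\kappa^3$, define the convex function

$$V(z)=\max_S\big(\|(I-\Pi_S)z\|^2+D^{|S|}\big).$$

We claim that $V(z')\le V(z)$ whenever $z'=z-F(z-\xi)$, with $F=\eta J_iJ_i^T$ and $\|\xi\|\le1$. Let $S$ attain the maximum at $z'$. If $i\in S$, then $(I-\Pi_S)z'=(I-\Pi_S)z$ and the claim follows.

Otherwise put $b=D^{|S|/2}$. Comparing $S$ with $\emptyset$ and with $S\cup\{i\}$ gives

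$$\|\Pi_Sz'\|\le b,\qquad\|\Pi_{S\cup\{i\}}z'\|^2\ge(D-1)b^2.$$

By (6), $\|\Pi_iz'\|\ge5\kappa b$. Thus $y=\Pi_i(z'-\xi)$ has norm at least $4\kappa b$.

We have $z-z'=F(I-F)^{-1}y$, and on the range of $J_i$ this operator has spectrum in $[\eta\lambda,2\eta\Lambda]$. Hence

$$\langle(I-\Pi_S)z',z-z'\rangle=\langle y+\xi-\Pi_Sz',z-z'\rangle\ge\Big(\frac{\|y\|}{2\kappa}-2b\Big)\|z-z'\|\ge0.$$

So $\|(I-\Pi_S)z\|\ge\|(I-\Pi_S)z'\|$, which proves the claim.

Choose unit vectors with $\langle\xi_i^t,B_i^te^t\rangle=\|B_i^te^t\|$. Define $z^{T+1}=0$ and

$$z^t=\sum_iq_i^t\big(z^{t+1}-B_i^t(z^{t+1}-\xi_i^t)\big).$$

Each bracket is an iterate of the map in the claim. Convexity gives $\|z^t\|^2\le V(z^t)\le V(0)=\Gamma^2$. Summing the identity

$$\ell_t=\langle z^t,e^t\rangle-\langle z^{t+1},e^{t+1}\rangle+\langle z^{t+1},\zeta^t\rangle$$

finishes the proof. ∎

## B. Proof of Theorem 1

In this section, $\langle\cdot\rangle$ denotes the average over neurons and $\bar w=\langle aw\rangle$. Implied constants depend only on $\sigma$. We choose a small constant $s>0$ after them, and then take $n$ large. Set

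$$L=\lceil\log_2n\rceil,\qquad h=2^{-2L},\qquad k=19L,\qquad S=\lfloor s/(4h^2)\rfloor.$$

With residuals $r_i=g_i/\sqrt n$, a step of (1) reads

$$w_j\leftarrow w_j+a_j\sum_i\Delta\alpha_i\,\sigma'(w_j\cdot x_i)x_i,\qquad\Delta\alpha_i=-\eta q_ir_i.\tag{7}$$

### B.1 The Dataset

A *linear sample* with vector $v$ and target $\bar y$ is the pair $(\epsilon v,\epsilon\sqrt n\,\bar y)$. Here $\epsilon$ is a constant such that $\epsilon\|v\|_1\le\frac14$ for all the vectors below. While all $\|w_j\|_\infty\le2$, such a sample sees only the identity part of $\sigma$.

For a linear sample we divide the residual by $\epsilon$ and multiply the control by $\epsilon$. Then $r=v\cdot\bar w-\bar y$, and a step adds $a_j\Delta\alpha\,v$ to $w_j$, with $\Delta\alpha=-\eta\epsilon^2qr$.

Let $e_{l,i}$, $b_{u,l}$, $o$ and $e_\star$ be distinct coordinate vectors. Here $1\le i\le m$, and $u\in\{1,2,3\}$ is read modulo 3. Each sample containing the symbol $p$ gets a new *private* coordinate in its place.

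The *core samples* all have label zero. They comprise the linear samples

| Sample | Vector |
|---|---|
| cascade $(1,i)$ | $e_{1,i}+2^{-1/2}(e_{0,i}+p)$ |
| cascade $(l,i)$, $2\le l\le L$ | $e_{l,i}-\sum_{i'}H_{i'i}e_{l-1,i'}+2^{-1/2}p$ |
| driver $u$ | $e_{1,1}+2^{1/2}e_{0,1}+b_{u,0}+p$ |
| gear $(u,l,\pm)$, $1\le l\le k$ | $b_{u,l}\mp b_{u,l-1}+\gamma p$ |

and three *active samples*, with inputs $x_u=\frac13(o+b_{u,k}+p)$. The seven coordinates used by the $x_u$ are the *active coordinates*. We write $\hat w_j\in\mathbb R^7$ for that part of $w_j$.

Each core sample has two *reservoirs*. These are linear samples with targets $1/n$ and $-1/n$. The vector of each is the private coordinate of the core sample plus a new coordinate. The *probe* is the sample $(\frac14e_\star,1)$.

This makes $N_0=O(\log n)$ samples. We add $N-N_0\ge1$ *idle* samples, each with label zero and input one quarter of a new coordinate vector. Their errors remain zero under every schedule.

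The Gram matrix $X^TX$ of the inputs has spectrum in $[c,C]$. For the upper bound, each input uses $O(1)$ coordinates and each coordinate is used by $O(1)$ inputs. For the lower bound, take a linear combination of the inputs. Its coefficients on the reservoirs, the probe and the idle samples can be read from coordinates that only they use. The core coefficients can then be read from the private coordinates. Both maps have bounded norm.

The NTK is $\langle D_jX^TXD_j\rangle$ with $D_j=\operatorname{diag}(\sigma'(w_j\cdot x_i))$. It therefore has spectrum in $[c,C]$ whenever all $\langle\sigma'(w\cdot x_i)^2\rangle$ are bounded below.

To first order, the core residuals obey $\Delta r=K\Delta\alpha$, where $K$ is the rescaled NTK. Put $z_u=w\cdot x_u$. The only entries of $K$ that depend on the weights are nine *parameters*:

$$K_{uv}=(x_u\cdot x_v)\langle\sigma'(z_u)\sigma'(z_v)\rangle,\qquad\mu_u=\tfrac13\langle\sigma'(z_u)\rangle.$$

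Here $\mu_u$ couples active sample $u$ to the gear samples $(u,k,\pm)$. At initialization, the means of the parameters are positive constants. By Hoeffding's inequality, each is within $s$ of its mean with probability $1-Ce^{-cn}$. We work on this event, which gives part 1.

### B.2 Moves and Adjustments

Let $\nu=C_*h^32^{-k}$, with $C_*$ fixed in B.4. A *move* applies a control increment $\Delta\alpha$, with $\|\Delta\alpha\|_\infty\le1$, in $Q=\lceil N_0/(\eta\epsilon^2\nu^2)\rceil$ equal steps.

The move is *legal* if, before each step, every sample with $\Delta\alpha_i\ne0$ has a residual of the opposite sign and of magnitude at least $\nu^2$. Solving (7) then gives weights $q_i\in[0,1/N_0]$. We put the remaining weight on an idle sample. Thus every legal move is produced by a schedule.

An *adjustment* changes one core residual by a prescribed small amount $\delta$. It does so by moving that sample's reservoir with target $\operatorname{sign}(\delta)/n$. No other core residual changes. The chosen residual responds at a positive rate bounded below, which is $\mu_u$ for an active sample. So the required increment has the sign of $\delta$ and size $O(|\delta|)$. Adjustments are legal as long as $\|\bar w\|_\infty\le1/(4n)$.

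We first define the trajectory by its moves, treating the linear samples as linear. Section B.4 verifies legality and the bound $\|w_j\|_\infty\le2$.

### B.3 The Plan for One Cycle

Freeze the parameters at their values at the start of the cycle, and put $P_u=K_{u+1,u+2}$. Give chain $u$ a position $T^{(u)}\in[-1,1]$. Its gear and driver controls follow Lemma 2, with the driver as $\alpha_0$ and

$$A_k=hP_uK_{uu}/\mu_u,\qquad A_{k+1}=hP_u\mu_u.$$

The control of active sample $u$ follows $-hP_uT^{(u)}$. Only the increments of these controls are applied.

Under the frozen dynamics, coordinate $b_{u,l}$ of $\bar w$ changes exactly as $Y_l$ does in Lemma 2. We may therefore take (5) as the planned gear residuals.

Chain $u$ does not affect the residual $r_u$ of its own active sample, since $\mu_uA_k=hP_uK_{uu}$. The other two active samples give the planned residual

$$r_u=-hK_{u,u+1}K_{u,u+2}\big(T^{(u+1)}+T^{(u+2)}\big).\tag{8}$$

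In one cycle, $(T^{(1)},T^{(2)},T^{(3)})$ follows six edges of the cube $[-1,1]^3$:

$$(+,-,-)\to(+,+,-)\to(-,+,-)\to(-,+,+)\to(-,-,+)\to(+,-,+)\to(+,-,-).$$

While one position moves, the other two are opposite. By (5) and (8), every moving gear or active sample has planned residual zero. The cycle consists of $6\cdot2^k$ *gear segments*, and these controls have zero net increment over it.

It remains to give the drivers the right sign. The difference between the vector of a driver and that of cascade sample $(1,1)$ is orthogonal to all cascade vectors. This has two consequences:

- Moving a driver affects the cascade exactly as moving $\alpha_{1,1}$ does.
- The difference between a driver's residual and $r_{1,1}$ is affected only by the drivers and by the gear samples with $l=1$.

We plan this difference to be zero at the start of each cycle. By Lemma 2, it and every driver increment are then

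$$O(h\varrho^k2^{-k})=O(h2^{-14.25L})=o(\rho).$$

The $S$ cycles contain at most $6\cdot2^{23L}\le m^{L-3}$ gear segments. Apply Lemma 1 to the successive driver increments, and perform each gear segment in place of the corresponding move of $\alpha_{1,1}$. On that segment $|r_{1,1}|\ge\rho/2$, so the driver's residual has the sign of $r_{1,1}$. Hence every planned segment is admissible.

### B.4 Executing the Plan

Before the first cycle, adjust the core residuals to the values planned from the parameters of $\theta^0$, including $r_L=h\mathbf 1$. These adjustments have size $O(h)$.

At the start of every cycle, recompute the plan and adjust the gear and active residuals to it. Execute each segment as follows.

1. Adjust the residual of every moving sample against the direction of its increment. The offset is $\nu$ for a gear segment and $\nu^2$ for a cascade segment.
2. Perform the planned move.
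3. Adjust all core residuals back to their planned values.

Cascade segments follow the plan exactly, so their moves are legal. They do not touch the active coordinates.

We prove by induction that, at the start of every cycle:

- **(a)** the active parts of twins differ by at most $C_1h$;
- **(b)** the parameters differ by at most $C_2h^2$ from those used in the previous plan.

The preliminary adjustments translate $\hat w_j$ by $a_j$ times a common vector of size $O(h)$. Choose $C_1$ so that (a) initially holds with $C_1/2$. Statement (b) holds initially because first-order terms cancel between twins.

By (b), the parameters stay within $O(s)$ of their means, so they remain bounded below. By (b), (8) and Lemma 2, the adjustments at the start of a cycle are $O(h^3)$.

**Variation of the kernel.** When chain $u$ moves, each step changes $\hat w_j$ by $a_jhU_u(\hat w_j)\Delta T^{(u)}$, where

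$$U_u(w)=P_u\big((K_{uu}/\mu_u)\,b_{u,k}-\sigma'(z_u)x_u\big).$$

Suppose that the adjustments made so far in this cycle have translated $\hat w_j$ by at most $h^2$ in total. Then its displacement since the start of the cycle is

$$a_jh\sum_u\big(T^{(u)}-T^{(u)}_{\rm start}\big)U_u(\hat w_j^{\rm start})+O(h^2).$$

Each parameter is the average of a smooth function of $\hat w_j$. By (a), the first-order contributions of twins cancel up to $O(h^2)$. So the parameters vary by at most $C_2h^2$ during the cycle, where $C_2$ depends only on $C_1$ and $\sigma$.

**Deviation of the residuals.** In a gear segment, the controls that affect the active coordinates move by $O(h2^{-k})$. Apart from its offset, each core residual therefore deviates from the plan by

$$O(h^2\cdot h2^{-k})+O(h^22^{-2k})=O(h^32^{-k}).$$

The implied constant does not depend on $C_*$. Fix $C_*$ so that this deviation is at most $\nu/2$. Then the move is legal.

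Over the cycle, the adjustments translate $\hat w_j$ by $O(h^3+2^k\nu)=O(h^3)$. For large $n$ this is less than $h^2$. So the supposition above holds throughout the cycle, and (b) holds for the next one.

**Displacement per cycle.** Lemma 3 with $\delta=2a_jh$ gives

$$\hat w_j\mapsto\hat w_j+4h^2Z(\hat w_j)+O(h^3).\tag{9}$$

The leading term does not depend on $a_j$. So a distance $D$ between twins becomes at most $(1+Ch^2)D+Ch^3$. Over $S$ cycles, $D+h$ grows by a factor of at most $e^{Cs}$. This proves (a) for small $s$.

**The remaining conditions.** The total movement of each reservoir is

$$O(h+Sh^3+m^L\nu^2)=O(h).$$

The cumulative controls of the linear core samples are also $O(h)$, by Lemmas 1 and 2. On the other coordinates than the active ones, it follows that $w_j-w_j^0=a_j\bar w$ has entries $O(h)$. On the active coordinates, $\bar w=O(h)$ by (a), and $\hat w_j-\hat w_j^0=O(s)$ by (9).

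Since $h\le n^{-2}$, we have $\|\bar w\|_\infty\le1/(4n)$ and $\|w_j\|_\infty\le2$ throughout. Hence all moves are legal and the linear samples stay linear.

There are $2^{O(L)}$ moves of $2^{O(L)}/\eta$ steps each, so at most $n^C/\eta$ steps in all. Call the resulting point $\theta'=(w_j')_j$. From there on, we use uniform weights.

### B.5 The Change in Prediction

For $u\ne v$, we have $x_v\cdot U_u=-P_u\sigma'(z_u)/9$. Thus

$$[U_u,U_v]=\tfrac19P_uP_v\big(\sigma'(z_u)\sigma''(z_v)x_v-\sigma'(z_v)\sigma''(z_u)x_u\big).$$

The initial $P_u$ have a common mean $\bar P>0$. So in every cycle $Z=Z_*+O(s)$, where

$$Z_*=\tfrac19\bar P^2\sum_u\sigma''(z_u)\big(\sigma'(z_{u-1})-\sigma'(z_{u+1})\big)x_u.$$

Summing (9) gives

$$\hat w_j'=\hat w_j^0+sZ_*(\hat w_j^0)+O(s^2+h).\tag{10}$$

**The test input.** Let $w^*$ be the corner of $[-1,1]^7$ with $z_1=z_2=1$ and $z_3=-\frac13$. Assumption 2 gives

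$$Z_*(w^*)=\tfrac19\bar P^2\sigma''(1)(\sigma'(1)-1)(x_2-x_1)\ne0.$$

Choose $v\in\mathbb R^7$ in the open orthant of $w^*$, with $\|v\|_1=1$ and $v\cdot Z_*(w^*)\ne0$. Put $\hat x=(\frac12+\delta)v$ for a small $\delta>0$.

On the cube, $\sigma''(\hat w\cdot\hat x)$ vanishes outside a small neighborhood of $w^*$. Inside it, this function has one sign and is nonzero on a set of positive volume. Hence $\mathbb E[\sigma''(\hat w\cdot\hat x)\,\hat x\cdot Z_*(\hat w)]\ne0$. By continuity, for a small $\xi>0$, the input $x=\hat x+\xi e_\star$ has norm at most one and

$$\Delta:=\mathbb E[\sigma''(w\cdot x)\,\hat x\cdot Z_*(\hat w)]\ne0.$$

These choices depend only on $\sigma$. With probability $1-Ce^{-cn}$, the corresponding average over the initial neurons is within $s$ of $\Delta$. Then (10) gives

$$\langle\sigma'(w'\cdot x)\rangle-\langle\sigma'(w^0\cdot x)\rangle=s\Delta+O(s^2+h).\tag{11}$$

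**The uniform phase.** Discard the idle samples. Uniform training is then (1) with one group and learning rate $\eta/N$. At both $\theta^0$ and $\theta'$:

- the NTK has spectrum in $[c,C]$;
- the probe has error $-1$;
- every other error, and the output at $x$, is $O(n^{-1/2})$.

Theorem 2 applies from either point, with $M=1$, $R=O(1)$ and $\beta=O(n^{-1/2})$. So both runs converge to zero training error.

The probe is orthogonal to all other training inputs. Its diagonal kernel entry is $\frac1{16}$, and its kernel with $x$ is $\frac\xi4\langle\sigma'(w\cdot x)\rangle$. By (2) and Theorem 2, the limiting prediction from the starting weights $w$ is

$$4\xi\langle\sigma'(w\cdot x)\rangle+O\big(\sqrt{N_0/n}\big).$$

By (11), the two predictions differ by $4\xi s\Delta+O(s^2)+o(1)$. For small $s$ and large $n$, this has the sign of $\Delta$ and magnitude at least $2\xi s|\Delta|$. Traversing the hexagon backwards gives the other sign. Equation (11) also yields $\|\theta'-\theta^0\|\ge c\sqrt n$, which proves Remark 2. ∎

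## C. Proof of Theorem 2

Put $\omega=\beta R\sqrt{N/\lambda}$, so that $20\kappa^{3/2}\Gamma\omega\le1$. On the ball of radius $R$, the Jacobian is within $\omega\sqrt\lambda$ of $J$. Define $e^t=J(\Theta^0)^{-1}g(\theta^t)$. Then $J^Te^t=g(\theta^t)$ and $6\Gamma\|e^0\|\le R$.

### C.1 One Local Run

Fix $i$ and $t$, and write $B=B_i^t$ and $\tau=\tau_i^t$. Let $g^{(r)}$ be the error of group $i$ after $r$ local steps. While the iterates stay in the ball,

$$g^{(r+1)}=(I-\eta J_i^TJ_i+\eta\Xi_r)g^{(r)},\qquad\|\Xi_r\|\le3\omega\sqrt\kappa\,\lambda\le\lambda/2.\tag{12}$$

So each step multiplies the norm of the error by at most $1-\eta\lambda/2$. We also have $\|Be^t\|\ge(1-(1-\eta\lambda)^\tau)\|g^{(0)}\|/\sqrt\Lambda$. Therefore

$$\Sigma:=\eta\sum_{r<\tau}\|g^{(r)}\|\le\frac{2\sqrt\Lambda}{\lambda}\|Be^t\|.$$

The local path thus has length at most $2\sqrt\Lambda\,\Sigma\le4\kappa\|Be^t\|$.

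Unrolling (12) gives

$$\eta\sum_{r<\tau}\|g^{(r)}-(I-\eta J_i^TJ_i)^rg^{(0)}\|\le3\omega\sqrt\kappa\,\Sigma.$$

Since $Be^t=\eta\sum_{r<\tau}J_i(I-\eta J_i^TJ_i)^rg^{(0)}$, we obtain

$$\|\theta_i^t-\theta^t+Be^t\|\le\big(\omega\sqrt\lambda+3\omega\sqrt{\kappa\Lambda}\big)\Sigma\le8\kappa^{3/2}\omega\|Be^t\|.\tag{13}$$

### C.2 The Whole Trajectory

Averaging (13) gives $\|\theta^{t+1}-\theta^t\|\le2\ell_t$. The difference $e^{t+1}-e^t$ is the projection of $\theta^{t+1}-\theta^t$ onto the range of $J$, up to an error of norm at most $\omega\|\theta^{t+1}-\theta^t\|$. So the recursion of Lemma 4 holds with $\|\zeta^t\|\le10\kappa^{3/2}\omega\ell_t$.

Suppose all rounds before $T$ stay in the ball. Lemma 4 and the condition on $\omega$ give

$$\sum_{t\le T}\ell_t\le2\Gamma\|e^0\|,\qquad\|e^T\|\le\|e^0\|+\sum_{t<T}\|\zeta^t\|\le2\|e^0\|.$$

Hence $\|\theta^T-\theta^0\|\le4\Gamma\|e^0\|$. By induction on the local step, each local path in round $T$ has length at most $8\kappa\|e^0\|\le2\Gamma\|e^0\|$ and stays in the ball. These bounds therefore hold for all $T$. The trajectory has length at most $R$ and converges.

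Since $\|B_i^te^t\|\ge\eta\lambda\|g_i(\theta^t)\|/\sqrt\Lambda$, the series $\sum_tq_i^t\|g_i(\theta^t)\|$ converges. Fairness forces $g(\theta^\infty)=0$.

Finally, the increments of $\theta^t$ and $e^t$ differ by at most $18\kappa^{3/2}\omega\ell_t$. Thus

$$\|\theta^\infty-\theta^0+e^0\|\le6\kappa^{3/2}\omega R.$$

Expanding $f(x,\cdot)$ at $\theta^0$, with remainder at most $\beta R^2/2$, proves the theorem. ∎

## D. Proof of Corollary 1

Fix $n$, $N$ and a small $\delta>0$, and let $\theta^t$ be the trajectory of Theorem 1. By (12), there is a $T$ independent of $\eta$ such that $\|g(\theta^{t_1})\|\le\delta$ at $t_1=\lceil T/\eta\rceil$. The trajectory lies in a bounded set independent of $\eta$.

Choose $i_t$ to maximize $\sum_{t'\le t}q_i^{t'}-\#\{t'<t:i_{t'}=i\}$. After each choice, these deficits sum to zero and exceed $-1$. So they are bounded by $N$. Summation by parts gives, for $t\le t_1$,

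$$\eta\sum_{t'<t}\sum_i\big(\mathbf 1_{\{i_{t'}=i\}}-q_i^{t'}\big)\nabla\Phi_i(\theta^{t'})=O_{n,N,T}(\eta).$$

The gradients are locally Lipschitz. By Gronwall's inequality, SGD in the order $(i_t)$ stays within $O_{n,N,T}(\eta)$ of $\theta^t$ up to time $t_1$. For small $\eta$, the two runs are then within $\delta$ of each other, have error at most $2\delta$, and have NTK spectrum in $[c,C]$.

Continue SGD cyclically. For small $\delta$, Theorem 2 with $M=N$ applies to both runs from time $t_1$. Both converge to zero error and move by only $O_N(\delta)$. Choosing $\delta$ small makes their predictions at $x$ differ by at most $c/2$. ∎
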